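# The Price of Hidden Switching in Identification of Switched Linear Systems under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much accuracy is lost when a switched linear system with $s$ subsystems is identified without its switch variable. The regressors are Gaussian in $\mathbb R^n$, the switching is independent with known probabilities, and the parameters and the otherwise arbitrary noise have known bounds. The price is the large-sample ratio between the smallest diameters of uncertainty sets without and with the switch variable. If each probability exceeds the sum of all later ones, the price of the $i$-th subsystem is exactly $2i-1$. If the probabilities are equal and $n\ge2$, the price of the parameter set in Hausdorff distance is exactly $1/\sin(\pi/2s)$. In the latter case, matching the subsystems one to one has a price linear in $s$ up to logarithmic factors, for fixed $n$. This follows from a nearly sharp inequality between the bottleneck distance of two point sets and those of their projections.

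*Keywords:* Switched linear systems, system identification, bounded noise, oracle estimator, plank theorem, max-sliced Wasserstein distance

## 1. INTRODUCTION

A switched linear (SL) system produces each output by one of several linear subsystems. If the active subsystem is recorded, identification splits into ordinary regressions. If it is not, the data must be classified and fitted together, and noise can be mistaken for switching.

Available methods include the algebraic approach (Vidal et al. (2003)), the bounded-error approach (Bemporad et al. (2005)) and sparse optimization (Bako (2011)). Bako (2020) bounds the error of a nonconvex estimator, and Chen et al. (2013) give minimax rates, up to constants, for two components under arbitrary noise. Jiang and Fang (2015) recover all subsystems from noise-free data when the sample counts satisfy chained inequalities. For noise bounded by $\rho$, they bound the error of the $\ell_1$-norm estimator by $c_0\rho$ under a balance condition. They interpret the gap to an oracle as the price of not knowing the switch variable. Their comparison concerns one algorithm, and it sets worst-case noise against random noise, so it leaves open which part of the gap is unavoidable.

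In this paper, we compare the best procedures with and without the oracle under the same worst-case noise. The problem reduces to recovering an atomic measure from its one-dimensional projections. For measures with $s$ atoms, Doss et al. (2020) bound the Wasserstein distance of order one by $s^2\sqrt n$ times its max-sliced version. Niles-Weed and Shkrob (2026) obtain a factor linear in the number of atoms, provided that the optimal coupling sends every point to a nearest atom. Bounded noise leads to the distance of order infinity, with no such restriction on the coupling.

Under Assumptions 1 and 2 below, our contributions are the following.

- Under chained inequalities on the switching probabilities, the price of the $i$-th subsystem is exactly $2i-1$.
- The price in Hausdorff distance is at most $1/\sin(\pi/2s)$. An example attains this value for equal probabilities and $n\ge2$.
- For equal probabilities and $n\ge2$, the price of a one-to-one matching lies between $1/\sin(\pi/2s)$ and $C_ns(\log s)^{n+1}$. It is also at most $C_\eta\sqrt{\min(n,s)}\,s^{1+\eta}$ for each $\eta>0$, which is subquadratic uniformly in $n$ when $\eta<1/2$.

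Section 2 defines the price, and Section 3 turns it into a geometric constant. Section 4 computes the exact values, and Section 5 treats matching. Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\theta_{j,l}$ is the $l$-th component of $\theta_j$. For a probability vector $\alpha$ and an index set $\mathcal J$, we write $\alpha(\mathcal J)=\sum_{j\in\mathcal J}\alpha_j$. Constants $C_n,C_\eta$ depend only on their subscripts and may change between occurrences.

## 2. PROBLEM FORMULATION

Let $s\ge2$ and consider
$$y(t)=\theta_{\sigma(t)}^T\varphi(t)+e(t),\qquad t=1,\dots,N,\tag{1}$$
where $\sigma(t)\in\{1,\dots,s\}$ and $\Theta=(\theta_1,\dots,\theta_s)\in(\mathbb R^n)^s$ is unknown.

**Assumption 1.** (Inputs and switching). The $\varphi(t)$ are i.i.d. with law $\mathcal N(0,I_n)$. The $\sigma(t)$ are i.i.d. and independent of the inputs, with known probabilities $\alpha_1\ge\dots\ge\alpha_s>0$.

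**Assumption 2.** (Bounds). For known $B,\rho>0$, we have $\|\theta_j\|\le B$ and $|e(t)|\le\rho$. The noise may depend on the inputs and the switching in any way.

This is the noise class of Theorem 19 in Jiang and Fang (2015). No separation between the parameters is assumed. We use three distances:
$$d_i(\Theta,\Theta')=\|\theta_i-\theta_i'\|,$$
$$d_H(\Theta,\Theta')=\max\Big\{\max_j\min_k\|\theta_j-\theta'_k\|,\ \max_k\min_j\|\theta_j-\theta'_k\|\Big\},$$
$$d_M(\Theta,\Theta')=\min_\pi\max_j\|\theta_j-\theta'_{\pi(j)}\|,$$
where $\pi$ ranges over permutations. The first concerns one named subsystem. The Hausdorff distance $d_H$ and the bottleneck distance $d_M$ ignore the names, and $d_H\le d_M$.

As in set-membership identification (Milanese and Vicino (1991)), we measure uncertainty by a diameter.

**Definition 3.** An *uncertainty set* is a set of parameter tuples, computed from $\{\varphi(t),y(t)\}_{t=1}^N$, that contains $\Theta$ with probability at least $3/4$ for every admissible $\Theta$ and noise. Let $D_N(d)$ be the infimum of the numbers $r$ for which some uncertainty set always has $d$-diameter at most $r$. Define $D_N^{\rm oracle}(d)$ in the same way, with $\{\sigma(t)\}$ added to the data. The *price* in the distance $d$ is
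$$\lim_{N\to\infty}D_N(d)/D_N^{\rm oracle}(d),$$
with $n,s,\alpha,B,\rho$ fixed.

The minimax error of a point estimator at confidence $3/4$ lies between $D_N/2$ and $D_N$. Indeed, one can take a ball around an estimate, or select a point of an uncertainty set. We impose no limit on computation.

The next example uses bounded inputs to show why there is a price.

**Example 4.** Let $n=1$, $|\varphi|\le1$, $\rho=1$ and $\alpha=(0.65,0.35)$. Suppose that $y$ equals $-2\varphi$, $0$ or $2\varphi$ with probabilities $0.35$, $0.30$ and $0.35$. The system $\Theta=(1,-3)$ explains these data by assigning the first outcome to subsystem 2. The system $\Theta'=(-1,3)$ explains them by assigning the last outcome to subsystem 2. The two values of $\theta_2$ differ by $6$. With known labels and inputs of modulus one, they could differ by at most $2$.

## 3. REDUCTION TO PROJECTIONS

In this section, we characterize the pairs of systems that bounded noise can make indistinguishable.

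**Definition 5.** A *coupling* is a nonnegative $s\times s$ matrix $\gamma$ whose row sums and column sums are both given by $\alpha$. Set
$$S(\Theta,\Theta')=\sup_{\|u\|=1}\ \min_\gamma\ \max_{\gamma_{jk}>0}|u^T(\theta_j-\theta_k')|,$$
$$\kappa(d)=\sup\{d(\Theta,\Theta'):\Theta,\Theta'\in(\mathbb R^n)^s,\ S(\Theta,\Theta')\le1\}.$$

Thus $S$ is the max-sliced Wasserstein distance of order infinity between $\sum_j\alpha_j\delta_{\theta_j}$ and $\sum_j\alpha_j\delta_{\theta'_j}$. For equal probabilities, Birkhoff's theorem shows that $S\le1$ is equivalent to the following property: for every $u\in\mathbb R^n$ there is a permutation $\pi$ such that
$$|u^T(\theta_j-\theta'_{\pi(j)})|\le\|u\|\quad\text{for all }j.\tag{2}$$

**Theorem 6.** Under Assumptions 1 and 2, for $d\in\{d_i,d_H,d_M\}$,
$$\frac{\sqrt{2\log N}}{2\rho}D_N(d)\to\kappa(d),\qquad \frac{\sqrt{2\log N}}{2\rho}D_N^{\rm oracle}(d)\to1 .$$
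Hence the price equals $\kappa(d)$, which may be infinite.

**Proof.** Fix $\eta\in(0,1)$.

*Lower bounds.* Put $R=(1+\eta)\sqrt{2\log N}$. With probability tending to one, all inputs have norm at most $R$. Take a pair with $S\le1$, multiply it by $2\rho/R$, and call the result $\Theta,\Theta'$. Both tuples obey the bound $B$ for large $N$.

If $\|\varphi(t)\|\le R$, the set
$$\{(j,k):|\varphi(t)^T(\theta_j-\theta'_k)|\le2\rho\}$$
supports a coupling. Fix one coupling for each of the finitely many such sets. Draw $(\sigma(t),\sigma'(t))$ from it, and give both systems the output
$$y(t)=\tfrac12(\theta_{\sigma(t)}+\theta'_{\sigma'(t)})^T\varphi(t).$$
If $\|\varphi(t)\|>R$, draw $\sigma(t)=\sigma'(t)$ from $\alpha$ and use zero noise. Make these draws independently over $t$.

Given the inputs, each switching sequence is i.i.d. with law $\alpha$, and both noises are bounded by $\rho$. So both experiments are admissible, and their data coincide with probability tending to one. Any uncertainty set therefore contains both tuples with probability at least $1/2-o(1)$. Thus $D_N(d)\ge d(\Theta,\Theta')$ for large $N$. Optimizing over the original pair and letting $\eta\to0$ gives the lower limit $\kappa(d)$.

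For the oracle, use the same construction with $\sigma'=\sigma$, all $\theta_j=0$, and all $\theta'_j$ equal to one vector of norm $2\rho/R$.

*Upper bounds.* Now put $R=(1-\eta)\sqrt{2\log N}$ and $h=\eta\rho/B$. Cover the sphere of radius $R$ by $O(R^n)$ balls of radius $h$ centered on it. For large $N$, each ball has Gaussian measure at least
$$c\,e^{-(R+h)^2/2}\ge N^{\eta-1},$$
where $c>0$ is independent of $N$.

Let $3\tau$ be the smallest positive value of $\alpha(\mathcal J)-\alpha(\mathcal K)$ over all index sets. Call a labeling of the data *regular* if each ball contains an input and the label frequencies $\beta$ in each ball satisfy $|\beta(\mathcal J)-\alpha(\mathcal J)|\le\tau$ for all $\mathcal J$. By Chernoff's inequality and a union bound, every ball contains at least $N^\eta/2$ inputs with probability tending to one. Hoeffding's inequality then shows that the true labeling is regular with probability tending to one.

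Let $\mathcal C$ consist of the tuples obeying the bound $B$ that fit every output within $\rho$ under some regular labeling. For large $N$, this is an uncertainty set.

Take $\Theta,\Theta'\in\mathcal C$, with labelings $\sigma,\sigma'$, and a unit vector $u$. Choose a ball containing $Ru$, and let $E$ be the set of pairs $(\sigma(t),\sigma'(t))$ occurring in it. Inputs in this ball are within $2h$ of $Ru$, so
$$R\,|u^T(\theta_j-\theta'_k)|\le2\rho+4Bh=2\rho(1+2\eta),\qquad(j,k)\in E.\tag{3}$$

Let $E(\mathcal J)$ be the set of labels $k$ paired with some $j\in\mathcal J$. The two frequency vectors satisfy $\beta(\mathcal J)\le\beta'(E(\mathcal J))$, so $\alpha(\mathcal J)\le\alpha(E(\mathcal J))+2\tau$. The choice of $\tau$ forces $\alpha(\mathcal J)\le\alpha(E(\mathcal J))$. By the weighted form of Hall's theorem, $E$ supports a coupling. Therefore $S(\Theta,\Theta')\le2\rho(1+2\eta)/R$, and homogeneity gives
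$$D_N(d)\le\kappa(d)\,2\rho(1+2\eta)/R.$$

The oracle uses the same set but admits only the true labeling. Since $\tau<\alpha_s$, regularity implies that every label occurs in every ball. Then (3) gives $\|\theta_j-\theta'_j\|\le2\rho(1+2\eta)/R$ for all $j$. Letting $\eta\to0$ completes the proof. ∎

**Remark 7.** The $\ell_1$-norm estimator does not attain the order $\rho/\sqrt{\log N}$. Take all $\theta_j=0$ and $e(t)=\rho\,\mathrm{sign}\,\varphi_1(t)$. Its normalized cost converges almost surely, uniformly on compact sets, to $\mathbb E|\rho\,\mathrm{sign}\,\varphi_1-\theta^T\varphi|$. This function has derivative $-\mathbb E|\varphi_1|<0$ at the origin along the first axis. The estimates therefore stay bounded away from the true parameter.

## 4. EXACT PRICES

The chained inequalities of Jiang and Fang (2015) for the sample counts $N_j$ read $N_j\ge N_{j+1}+\dots+N_s+n$. Under Assumption 1, they hold almost surely for large $N$ if
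$$\alpha_j>\alpha_{j+1}+\dots+\alpha_s\tag{4}$$
for every $j$, where an empty sum is zero.

**Theorem 8.** For every $n\ge1$ and every $\alpha$ as in Assumption 1, $\kappa(d_i)\ge2i-1$. If (4) holds for $j=1,\dots,i$, then
$$\kappa(d_i)=2i-1.$$

**Proof.** Fix a unit vector $v$. Set $\theta_i=0$ and $\theta_j=2jv$ for $j\ne i$. Set $\theta'_j=(2j-1)v$ for $j\le i$ and $\theta'_j=2jv$ for $j>i$. Place

- mass $\alpha_i$ on $(i,1)$ and on each pair $(j,j+1)$ with $j<i$;
- mass $\alpha_j-\alpha_i$ on $(j,j)$ for $j<i$;
- mass $\alpha_j$ on $(j,j)$ for $j>i$.

This is a coupling, and every pair it uses is at distance at most one. Thus $S\le1$, while $\|\theta_i-\theta_i'\|=2i-1$.

For the upper bound, let $S(\Theta,\Theta')\le1$. Fix a unit vector $u$ and a minimizing coupling $\gamma$. Form a bipartite graph with vertices $1,\dots,i$ on each side and edges $(j,k)$ where $\gamma_{jk}>0$. Let $\mathcal J$ and $\mathcal K$ be the left and right parts of the component containing the left vertex $i$. This component exchanges mass only with labels larger than $i$, so
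$$|\alpha(\mathcal J)-\alpha(\mathcal K)|\le\sum_{k>i}\alpha_k.$$
If $\mathcal J\ne\mathcal K$, let $j$ be the least index in their symmetric difference. Then (4) gives
$$|\alpha(\mathcal J)-\alpha(\mathcal K)|\ge\alpha_j-\sum_{j<k\le i}\alpha_k>\sum_{k>i}\alpha_k,$$
a contradiction.

Hence the two copies of $i$ are joined by a simple path, which has at most $2i-1$ edges. The projection on $u$ changes by at most one along each edge. So $|u^T(\theta_i-\theta'_i)|\le2i-1$ for every unit $u$. ∎

In particular, a subsystem with probability above $1/2$ can be identified with no asymptotic loss. No procedure achieves this for any subsystem with $i\ge2$.

**Remark 9.** Suppose that $\alpha(\mathcal J)=\alpha(\mathcal K)$ for some sets with $i\in\mathcal J\setminus\mathcal K$. Put the subsystems in $\mathcal J$ at zero and all others at one distant point, and do the same with $\mathcal K$. The two tuples have $S=0$, so $\kappa(d_i)=\infty$. If no such sets exist, the component argument on all $2s$ vertices gives $\kappa(d_i)\le2s-1$.

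For equal probabilities we must therefore give up the names. We use the equal-width case of Fejes Tóth's zone conjecture.

**Lemma 10.** (Jiang and Polyanskii (2017); Ortega-Moreno (2021)). For any vectors $v_1,\dots,v_m\in\mathbb R^n$ there is a unit vector $u$ with $|u^Tv_k|\ge\|v_k\|\sin(\pi/2m)$ for all $k$.

**Theorem 11.** For every $n$ and every $\alpha$ as in Assumption 1, $\kappa(d_H)\le1/\sin(\pi/2s)$. Equality holds if $n\ge2$ and all $\alpha_j=1/s$.

**Proof.** Write $\omega=\pi/(2s)$, and let $S(\Theta,\Theta')\le1$. Fix $j$ and apply Lemma 10 to the $s$ vectors $\theta_j-\theta'_k$. A minimizing coupling for the resulting direction uses some pair $(j,k)$, because $\alpha_j>0$. For this pair, $\|\theta_j-\theta_k'\|\sin\omega\le1$. Exchanging the two tuples proves the upper bound.

For equality, work in a coordinate plane and set
$$\theta'_k=\frac{[\cos2k\omega,\ \sin2k\omega]^T}{\sin\omega}\quad(1\le k\le s),$$
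$$\theta_j=\tfrac12(\theta'_j+\theta'_{j+1})\quad(j<s),\qquad\theta_s=0.$$
Consecutive points $\theta'_k$ are at distance $2$. Hence, for $j<s$, the point $\theta_j$ is at distance one from both $\theta'_j$ and $\theta'_{j+1}$.

The $s$ lines spanned by the $\theta'_k$ are equally spaced, with angle $2\omega$. So for every $u$ there is a $k$ with $|u^T\theta'_k|\le\|u\|$. Match $\theta_s$ to $\theta'_k$. Match $\theta_j$ to $\theta'_j$ for $j<k$, and to $\theta'_{j+1}$ for $k\le j<s$. This permutation satisfies (2). However, $\theta_s$ is at distance $1/\sin\omega$ from every $\theta'_k$. ∎

Zighem (2026) uses an atom at the center of a circle to limit comparisons between sliced and ordinary Wasserstein distances. In the construction above, the midpoints allow any point of the arc to be freed for the center, which is what makes the constant exact.

## 5. MATCHING THE SUBSYSTEMS

Throughout this section, $n\ge2$ and all $\alpha_j=1/s$. A small Hausdorff distance allows several true subsystems to share one estimate, so we now consider $d_M$. Applying Lemma 10 to all $s^2$ differences gives
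$$\frac1{\sin(\pi/2s)}\le\kappa(d_M)\le\frac1{\sin(\pi/2s^2)},$$
where the lower bound comes from Theorem 11. We show that, for fixed $n$, the lower bound has the correct exponent.

The plan is to build a grid in which every box contains equally many points of $\Theta$ and $\Theta'$. The difference of the two counts is an integer, so it suffices to show that its modulus is below one. We do this by Radon inversion, which Hahn and Quinto (1985) used to compare measures through their projections, and by a standard dyadic decomposition of a box. The key estimate is uniform over the side lengths of the dyadic pieces.

Define
$$\Delta(f)=\sum_{j=1}^s\big(f(\theta_j)-f(\theta'_j)\big),$$
$$U_l(t)=\sum_{j=1}^s\left(\frac1{\max(1,|\theta_{j,l}-t|)}+\frac1{\max(1,|\theta'_{j,l}-t|)}\right).$$
We also need the following bound. If $v$ is uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and $x\ne0$, then
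$$\mathbb P\{|v^Tx|\le a\}\le a\sqrt m/\|x\|.\tag{5}$$
For $m=2$, this follows from $(2/\pi)\arcsin a\le a$ on $[0,1]$. For $m\ge3$, it follows because a coordinate of $v$ has density at most $\sqrt{m/(2\pi)}$.

**Lemma 12.** Suppose (2) holds. Let $f$ be smooth and supported in $[-4,4]^n$, with all partial derivatives of order at most $n+1$ bounded by $M$. For $z\in\mathbb R^n$ and $r_1,\dots,r_n\ge1$, put
$$f_{z,r}(x)=f(\tilde x),\qquad \tilde x_l=(x_l-z_l)/r_l.$$
Then
$$|\Delta(f_{z,r})|\le C_nM\max_lU_l(z_l).$$

**Proof.** Let $m$ be the odd number among $n$ and $n+1$, and regard $\mathbb R^n$ as a coordinate subspace of $\mathbb R^m$. If $m=n$, put $F=f$. Otherwise put $F(x,x_m)=f(x)\zeta(x_m)$, where $\zeta$ is a fixed smooth function supported in $[-4,4]$ with $\zeta(0)=1$.

The Radon inversion formula in odd dimension (Helgason (1999), Chapter I) states that, for a constant $c_m$ and $v$ uniform on the unit sphere,
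$$F(x)=\mathbb E_v\,g(v,v^Tx),\qquad g(v,t)=c_m\frac{\partial^{m-1}}{\partial t^{m-1}}\int_{v^Tw=t}F(w)\,dw.$$
Here $g(v,t)=0$ for $|t|\ge L:=4\sqrt m$, and $|\partial_tg|\le C_nM$.

Let $r_l$ be the smallest of the side lengths. For fixed $v$, put $u=(v_1/r_1,\dots,v_n/r_n)^T$. Then $v^T\tilde x=u^T(x-z)$ and $\|u\|\le1/r_l\le1$. By (2), there is a permutation $\pi$ with
$$|v^T\tilde\theta_j-v^T\tilde\theta'_{\pi(j)}|\le1/r_l\quad\text{for all }j.$$
The values of $g(v,\cdot)$ at these two arguments differ by at most $C_nM/r_l$. Both values vanish if $|v^T\tilde\theta_j|>L+1$. Summing over $j$ and averaging over $v$ gives
$$|\Delta(f_{z,r})|\le\frac{C_nM}{r_l}\sum_j\mathbb P\{|v^T\tilde\theta_j|\le L+1\}.$$
Since $\|\tilde\theta_j\|\ge|\theta_{j,l}-z_l|/r_l$, inequality (5) bounds the $j$-th probability by
$$\frac{(L+1)\sqrt m\;r_l}{\max(r_l,|\theta_{j,l}-z_l|)}.$$
The factors $r_l$ cancel, and $r_l\ge1$ yields $|\Delta(f_{z,r})|\le C_nM\,U_l(z_l)$. ∎

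**Theorem 13.** For equal probabilities, $n\ge2$ and $s\ge2$,
$$\frac{2s}{\pi}\le\frac1{\sin(\pi/2s)}\le\kappa(d_M)\le C_n\,s(\log s)^{n+1}.$$

**Proof.** Only the last inequality remains to be proved. Assume (2), and let $\ell=2^q$ for an integer $q\ge1$ to be chosen.

*Choice of the grid.* Each of the $2s$ terms of $U_l$ has integral at most $2(1+\log\ell)$ over any interval of length $\ell$. So for every coordinate $l$ and every integer $k$, we can choose a level $t\in[2k\ell,(2k+1)\ell]$ such that
$$U_l(t)\le\varepsilon:=4s(1+\log\ell)/\ell.\tag{6}$$
These levels divide $\mathbb R^n$ into boxes with side lengths in $[\ell,3\ell]$. We will have $\varepsilon<1$. By (6), each of the $2s$ points is then at distance more than one from every grid hyperplane.

*Decomposition of a box.* Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put
$$\psi(x)=\chi(x)-\chi(x/2),\qquad \xi_\lambda(x)=\chi(x)-\chi(x-\lambda)\quad(1\le\lambda\le3).$$
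These functions are supported in $[-4,4]$, and their derivatives of each order are bounded uniformly in $\lambda$.

Let $t<t'$ be consecutive levels in one coordinate, and put $\lambda=(t'-t)/\ell$. At the corresponding coordinates of our points, the indicator of $[t,t']$ equals $\chi(x-t)-\chi(x-t')$. By telescoping, this function is
$$\sum_{k=0}^{q-1}\psi\Big(\frac{x-t}{2^k}\Big)-\sum_{k=0}^{q-1}\psi\Big(\frac{x-t'}{2^k}\Big)+\xi_\lambda\Big(\frac{x-t}{\ell}\Big).\tag{7}$$

Multiply the expansions (7) over the $n$ coordinates. On our points, the indicator of any grid box $Q$ becomes a signed sum of $(2q+1)^n$ functions $f_{z,r}$. In each of them, $z$ is a vertex of $Q$, all $r_l\ge1$, and $f$ satisfies the hypotheses of Lemma 12 with $M\le C_n$. Lemma 12 and (6) give
$$|\Delta(\mathbf 1_Q)|\le C_n(2q+1)^n\,\frac{4s(1+\log\ell)}{\ell},\tag{8}$$
where we may assume $C_n\ge1$.

*Choice of the scale.* Let $\ell$ be the least power of two above $Ks(\log s)^{n+1}$, with $K$ large enough that $q\ge1$. The right side of (8) is at most $C_n(1+\log K)^{n+1}/K$. This is below one for a suitable $K$ depending only on $n$, and then $\varepsilon<1$ as well.

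Since $\Delta(\mathbf 1_Q)$ is an integer, it vanishes for every box. Match the points of $\Theta$ and $\Theta'$ arbitrarily within each box. This gives
$$d_M(\Theta,\Theta')\le3\sqrt n\,\ell\le C_ns(\log s)^{n+1}.\qquad∎$$

A random projection gives a bound whose constant does not depend on the dimension.

**Corollary 14.** For every $\eta>0$, equal probabilities and all $n,s\ge2$,
$$\kappa(d_M)\le C_\eta\sqrt{\min(n,s)}\;s^{1+\eta}.$$

**Proof.** Assume (2). Restrict to a subspace of dimension $m=\min(n,2s)$ containing all the points. Fix an integer $p\ge2$ with $2/p<\eta$. Draw independent uniform unit vectors $v_1,\dots,v_p$ in this subspace, and put
$$Tx=p^{-1/2}[v_1^Tx,\dots,v_p^Tx]^T,\qquad a=(2s^2)^{-1/p}m^{-1/2}.$$
By (5), a fixed nonzero $x$ satisfies $\max_k|v_k^Tx|\le a\|x\|$ with probability at most $1/(2s^2)$. Hence some choice of $T$ has $\|Tx\|\ge a\|x\|/\sqrt p$ for all $s^2$ differences $x=\theta_j-\theta'_k$.

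The operator norm of $T$ is at most one, so the image tuples satisfy (2) in $\mathbb R^p$. Theorem 13 supplies a matching of the images. The same matching gives
$$d_M(\Theta,\Theta')\le\sqrt{pm}\,(2s^2)^{1/p}\,C_p\,s(\log s)^{p+1}.$$
The claim follows because $2/p<\eta$. ∎

## 6. CONCLUSIONS

For Gaussian inputs, independent switching with known probabilities, bounded parameters and worst-case bounded noise, the price of hidden switching is a geometric constant. It equals $2i-1$ for the $i$-th subsystem under chained inequalities. For equally likely subsystems and $n\ge2$, it equals $1/\sin(\pi/2s)$ in Hausdorff distance, and for fixed $n$ it is linear in $s$ up to logarithms in bottleneck distance. The lower bounds apply to every identification procedure.

The results are asymptotic in $N$, and we do not claim that the uncertainty sets attaining them are efficiently computable. They do not determine the price for noise independent of the inputs. We also do not know whether the logarithms and the dependence on $n$ in Theorem 13 are necessary. In particular, it remains open whether $\kappa(d_M)=1/\sin(\pi/2s)$.

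## REFERENCES

Bako, L. (2011). Identification of switched linear systems via sparse optimization. *Automatica*, 47(4), 668–677.

Bako, L. (2020). Analysis of the least sum-of-minimums estimator for switched systems. arXiv:2009.04213.

Bemporad, A., Garulli, A., Paoletti, S., and Vicino, A. (2005). A bounded-error approach to piecewise affine system identification. *IEEE Trans. Autom. Control*, 50(10), 1567–1580.

Chen, Y., Yi, X., and Caramanis, C. (2013). A convex formulation for mixed regression with two components: Minimax optimal rates. arXiv:1312.7006.

Doss, N., Wu, Y., Yang, P., and Zhou, H.H. (2020). Optimal estimation of high-dimensional Gaussian location mixtures. arXiv:2002.05818.

Hahn, M.G. and Quinto, E.T. (1985). Distances between measures from 1-dimensional projections as implied by continuity of the inverse Radon transform. *Z. Wahrsch. Verw. Gebiete*, 70, 361–380.

Helgason, S. (1999). *The Radon Transform*, 2nd edition. Birkhäuser.

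Jiang, W. and Fang, H.-T. (2015). Identification of switched linear systems via sparse optimization. *IFAC-PapersOnLine*, 48(28), 680–685.

Jiang, Z. and Polyanskii, A. (2017). Proof of László Fejes Tóth's zone conjecture. *Geom. Funct. Anal.*, 27, 1367–1377.

Milanese, M. and Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: An overview. *Automatica*, 27(6), 997–1009.

Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

Ortega-Moreno, O. (2021). An optimal plank theorem. *Proc. Amer. Math. Soc.*, 149, 1225–1237.

Vidal, R., Soatto, S., Ma, Y., and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. In *Proc. 42nd IEEE Conf. Dec. Control*, 167–172.

Zighem, A. (2026). Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
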